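\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}^-}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\X}{\mathbf{X}}

\title[A short proof of global graph recovery]{A Short Proof of Global Graph Recovery from Multi-source Local Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data on a graphical model often come from several sources, each of which sees only some of the variables. For Gaussian sources, Keret, Taeb and Shojaie proved that an $\ell_0$-penalized least-squares estimator recovers the shared graph, up to projection equivalence, in high dimensions. We give a short and elementary proof of their theorem. We show that its signal-strength hypotheses imply one linear margin inequality, valid for all candidate graphs, so the estimator never has to be localized. Each nodewise loss is an exact multiple of a chi-squared variable, so no matrix concentration or perturbation bound is needed. Recovery then follows by summing one scalar inequality over sources and nodes. The same argument gives a stronger theorem, in which no condition number appears.
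\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An undirected graphical model records which pairs of variables remain dependent once all the others are known \citep{Lauritzen}. For Gaussian data, the neighbors of a node are the variables that enter its regression on the rest, and the graph can be learned by sparse regression \citep{MB}. The problem changes when the data are split among sources that measure different variables. Paths through unmeasured variables create new edges, so each source sees a \emph{latent projection} of the global graph.

\citet{KTS} estimate the global graph by scoring all of its latent projections jointly. Their main theoretical result (Theorem~11 of their paper, restated as Theorem~\ref{thm:main} below) is a finite-sample guarantee that, for Gaussian sources, every projection of the estimate is correct. Their proof, the only one we know of, has a probabilistic part and a combinatorial part. The probabilistic part bounds submatrices of the sample covariance error in operator norm and carries these bounds through the matrix inverses in a Schur complement (their Lemma~15). The combinatorial part first localizes the estimator, by bounding the numbers of neighborhoods with missing and with surplus nodes (their Proposition~13). It then uses the resulting radius to exclude missing neighbors, and finally excludes surplus ones (their Proposition~14).

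Two lines of work on a single source supply ideas for a shorter argument. The first concerns the right notion of signal strength for a score that is a sum over nodes. For directed acyclic graphs, \citet[Section~5.2]{LB} divide the population score gap between two graphs by the number of nodes at which they differ, so that it can be compared with the error at one node. The margin that we use is of this type.

The second concerns guarantees that are free of condition numbers. It is classical that a Gaussian residual sum of squares has a scaled chi-squared law \citep{Anderson}. \citet[Proposition~1]{MVL} estimate conditional variances to within a relative error that does not depend on the covariance matrix, and \citet{KKMM} also use exact chi-squared laws to avoid eigenvalue assumptions. Our Lemma~\ref{lem:chi} is a version of this known device. We prove it in full, but claim no novelty for it.

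\subsection{Our contributions}
We prove the theorem of \citet{KTS}, with its original constants, by an argument that simplifies both parts of their proof.

(a) \emph{No localization}: the hypotheses treat graphs with many omissions and graphs with few omissions through two different quantities. We observe that together they force the population loss of \emph{every} graph to grow linearly with its number of omissions. One comparison with the true graph then excludes all competitors at once. The accounting of penalty terms in this comparison is taken from the opening of the proof of their Proposition~13. What is new is that nothing after this first step is required.

(b) \emph{No matrix analysis}: we control each nodewise loss directly through its chi-squared law. The only probabilistic inequalities used are Markov's inequality and the union bound.

(c) \emph{Fewer hypotheses}: the argument proves Theorem~\ref{thm:margin}, which contains the original theorem. It involves no condition number, no localization radius and no balance condition between the sources.

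\subsection{Notations}
We write $[K]=\{1,\dots,K\}$. For an undirected graph $\G$, the set of its unordered edges is $E(\G)$, and $\mathrm{N}(j,\G)$ is the set of neighbors of $j$. The extreme eigenvalues of a positive definite matrix $M$ are $\sigma_{\min}(M)$ and $\sigma_{\max}(M)$. For disjoint index sets, $M_{A|B}:=M_{A,A}-M_{A,B}M_{B,B}^{-1}M_{B,A}$. An infimum over the empty set is $+\infty$.

\section{Setup and Estimator}\label{sec:setup}

\subsection{Setup}
The model, the estimator and the population quantities are those of \citet[Section~6]{KTS}. Let $\G^\star$ be an undirected graph on $V=[p]$. Source $k\in[K]$ observes the variables in $S_k\subseteq V$, and these sets cover $V$.

\begin{defn}[Latent projection and equivalence class]
For a graph $\G$ on $V$ and $S\subseteq V$, the latent projection $\pi_S(\G)$ is the graph on $S$ that joins $i\neq j$ whenever $\G$ has a path from $i$ to $j$ with no internal vertex in $S$. The class $\EC(\G^\star)$ consists of the graphs $\G$ with $\pi_{S_k}(\G)=\pi_{S_k}(\G^\star)$ for all $k\in[K]$.
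\end{defn}

For $j\in S_k$, put $T_{kj}(\G):=\mathrm{N}(j,\pi_{S_k}(\G))$ and $T^\star_{kj}:=T_{kj}(\G^\star)$. Thus $\G\in\EC(\G^\star)$ exactly when $T_{kj}(\G)=T^\star_{kj}$ for all source--node pairs $(k,j)$.

\begin{assumption}[Gaussian sources and pairwise faithfulness]\label{ass:gauss}
The data matrix $\X^{(k)}$ of source $k$ has $n_k$ independent $\mathcal N(0,\Sigma_k^\star)$ rows, where $\Sigma_k^\star$ is positive definite and indexed by $S_k$. For distinct $i,j\in S_k$, the entry $[(\Sigma_k^\star)^{-1}]_{ij}$ is nonzero if and only if $i\in T^\star_{kj}$.
\end{assumption}

\begin{assumption}[Sparse projections]\label{ass:sparse}
The search class $\mathfrak G$ is a set of graphs on $V$ that contains $\G^\star$. For an integer $d\geq1$, we have $|T_{kj}(\G)|\le d$ for all $\G\in\mathfrak G$ and all pairs $(k,j)$.
\end{assumption}

\citet{KTS} take $\mathfrak G$ to be the graphs of maximum degree at most $r_{\max,n}$ in which, for every $k$, each component of $\G[V\setminus S_k]$ has at most $b_n$ neighbors in $S_k$. This class satisfies Assumption~\ref{ass:sparse} with their $d=d_n:=r_{\max,n}(b_n-1)\geq 1$. Indeed, an edge at $j\in S_k$ leads either to one observed node, or into a hidden component with at most $b_n-1$ other observed neighbors. We will not need their restriction on the growth of $d_n$.

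\subsection{Estimator}
Fix weights $\omega_k>0$ and penalties $\lambda_k>0$, and let $\widehat\Sigma_k:=n_k^{-1}(\X^{(k)})^\top\X^{(k)}$; Remark~\ref{rem:center} covers centered data. The estimator is any $\widehat\G\in\argmin_{\G\in\mathfrak G}F(\G)$, where
\[
F(\G):=\sum_{k\in[K]}\omega_k\Big[\min_{\theta}\mathrm{tr}\big((I-\theta)^\top\widehat\Sigma_k(I-\theta)\big)+2\lambda_k|E(\pi_{S_k}(\G))|\Big].
\]
The inner minimum is over matrices $\theta$, not necessarily symmetric, with $\theta_{ij}=0$ unless $i\in T_{kj}(\G)$. The columns of $\theta$ can be optimized separately, and the degrees of a graph sum to twice its number of edges. Hence
\begin{equation}\label{eq:F}
F(\G)=\sum_{k\in[K]}\sum_{j\in S_k}\omega_k\Big[\widehat\ell_{kj}(T_{kj}(\G))+\lambda_k|T_{kj}(\G)|\Big],
\qquad
\widehat\ell_{kj}(T):=\frac1{n_k}\min_{b\in\mathbb R^T}\big\|\X^{(k)}_j-\X^{(k)}_Tb\big\|_2^2,
\end{equation}
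where subscripts on $\X^{(k)}$ select columns.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Definitions}
The population version of $\widehat\ell_{kj}(T)$ is $\ell_{kj}(T):=\Var(X_j\mid X_T)$, for $X\sim\mathcal N(0,\Sigma_k^\star)$. Define the excess population loss of a graph, and its set of omissions, by
\[
\Delta(\G):=\sum_{k\in[K]}\sum_{j\in S_k}\omega_k\big[\ell_{kj}(T_{kj}(\G))-\ell_{kj}(T^\star_{kj})\big],
\qquad
\A(\G):=\{(k,j):T^\star_{kj}\not\subseteq T_{kj}(\G)\}.
\]
These are $\mathcal L(\G)-\mathcal L(\G^\star)$ and $\A(\G,\G^\star)$ in the notation of \citet{KTS}. The coefficient of $X_i$ in the regression of $X_j$ on $X_{S_k\setminus\{j\}}$ is $-[(\Sigma_k^\star)^{-1}]_{ij}/[(\Sigma_k^\star)^{-1}]_{jj}$, which vanishes for $i\notin T^\star_{kj}$. Therefore $T^\star_{kj}$ minimizes $\ell_{kj}$, and
\begin{equation}\label{eq:nonneg}
\Delta(\G)\ge0\qquad\text{for every }\G.
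\end{equation}
The original theorem measures signal strength by two quantities. For an integer $r\geq1$ and a real $q\ge0$, they are
\[
\Gamma^-(r):=\inf_{\G\in\mathfrak G:\ |\A(\G)|\ge r}\frac{\Delta(\G)}{|\A(\G)|},
\qquad
\delta_{kj}(q):=\inf_{\substack{\G\in\mathfrak G:\ |\A(\G)|\le q\\ (k,j)\in\A(\G)}}\Delta(\G).
\]
They are compared with the penalty level
\[
\tau:=(d+1/2)\max_{k\in[K]}\omega_k\lambda_k .
\]

\subsection{Theoretical results}
The following constants are needed only for the original statement. With $k$ ranging over $[K]$, and $A\ne\emptyset$ and $B$ over disjoint subsets of $S_k$ of size at most $2d$, let
\begin{gather*}
\kappa_{\min}:=\min_{k,A,B}\sigma_{\min}([\Sigma_k^\star]_{A|B}),\qquad
\kappa_{\max}:=\max_{k,A}\sigma_{\max}([\Sigma_k^\star]_{A,A}),\\
\bar C:=4+\frac{8\kappa_{\max}}{\kappa_{\min}}+\frac{4\kappa_{\max}^2}{\kappa_{\min}^2},\qquad
t_k:=\kappa_{\max}\sqrt{\frac{256(d+1)\log(2Kp)}{n_k}}.
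\end{gather*}
Take any $C\ge\max_k\omega_kt_k/\min_k\omega_kt_k$, and set
\[
r_\star:=\min\{r\ge1:\Gamma^-(r)>\tau\},\qquad
q_{\min}:=r_\star\big(1+C(2d+1)\big),\qquad
\delta_{k,\min}:=\min_{j\in S_k}\delta_{kj}(q_{\min}).
\]
The integer $r_\star$ exists because $\Gamma^-(r)=+\infty$ for $r>Kp$.

\begin{theorem}[Keret, Taeb and Shojaie]\label{thm:main}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:sparse} hold, and let $\max_k\omega_k\lambda_k\le C\min_k\omega_k\lambda_k$. Assume that each source $k$ satisfies
\begin{gather*}
n_k\ge\frac{1024(d+1)\kappa_{\max}^2}{\kappa_{\min}^2}\log(2Kp),\qquad
n_k\ge\frac{4096\,C^2q_{\min}^2\bar C^2\omega_k^2\kappa_{\max}^2(d+1)^3}{\delta_{k,\min}^2}\log(2Kp),\\
2\bar Ct_k\le\lambda_k\le\frac{\delta_{k,\min}}{2Cq_{\min}(d+1/2)\omega_k}.
\end{gather*}
Then $\mathbb P\big(\widehat\G\in\EC(\G^\star)\big)>1-1/p$.
\end{theorem}

In Appendix~\ref{proof:main} we check that this is a special case of the next theorem, which is proved in Appendix~\ref{proof:margin}. Write
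\[
v_k:=\max_{j\in S_k}[\Sigma_k^\star]_{jj},\qquad
\eta_k:=\sqrt{\frac{(d+1)\log(2Kp)}{n_k}}.
\]

\begin{theorem}\label{thm:margin}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:sparse} hold. Assume that $\eta_k\le1/4$ and $\lambda_k\ge16v_k\eta_k$ for all $k\in[K]$, and that
\begin{equation}\label{eq:margin}
\Gamma^-(1)\ge\tau.
\end{equation}
Then, with probability greater than $1-p^{-(d+1)}$, every minimizer of $F$ over $\mathfrak G$ lies in $\EC(\G^\star)$.
\end{theorem}

The lower bound on $\lambda_k$ makes a surplus neighbor cost more than it can gain from noise. The margin condition \eqref{eq:margin} makes the omissions of a graph cost, on average, at least what they can gain from noise and saved penalty together. The hypotheses hold with $\lambda_k=16v_k\eta_k$ as soon as
\[
n_k\ge\max\left\{16,\ \frac{256\,\omega_k^2v_k^2(d+1/2)^2}{\Gamma^-(1)^2}\right\}(d+1)\log(2Kp)\qquad\text{for all }k\in[K].
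\]
Since $\Gamma^-(1)$ averages over all omissions of a global graph, it retains the benefit of integration identified by \citet{KTS}: the omission of a weak edge in one source is still costly if it forces the omission of strong edges elsewhere.

\begin{remark}[Theorem~\ref{thm:margin} is strictly stronger]
Suppose that $p\geq 2$ and that $\G^\star$ has an isolated node, and multiply the corresponding variable by $\epsilon\in(0,1)$. This leaves $\Delta$ unchanged and does not increase any $v_k$, so it preserves the hypotheses of Theorem~\ref{thm:margin}. However, $\kappa_{\max}/\kappa_{\min}\to\infty$ as $\epsilon\to0$, so the sample size required by Theorem~\ref{thm:main} diverges.
\end{remark}

\section{Discussion}

The recovery theorem of \citet{KTS} follows from a linear margin for the population loss and a scalar tail bound at each node. The reduction in Appendix~\ref{proof:main} also explains why localization can be dropped. Whenever the hypotheses of Theorem~\ref{thm:main} hold, $r_\star=1$, so the radius $q_{\min}$ always takes its smallest possible value $1+C(2d+1)$.

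Two limitations of the original theorem remain. First, the sources are Gaussian. The sampling distribution enters our proof only through Lemma~\ref{lem:chi}, so that is the statement to replace for other models. Second, the penalty is at least of order $\sqrt{d\log(Kp)/n_k}$. Neither theorem covers the smaller choice $\log(n_k)/n_k$ that \citet{KTS} use in their experiments.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:margin}. Taking $A$ to be a single node gives $\kappa_{\min}\le v_k\le\kappa_{\max}$. The first sample size condition then gives $\eta_k\le1/32$, and we have $\lambda_k\ge t_k=16\kappa_{\max}\eta_k\ge16v_k\eta_k$.

For \eqref{eq:margin}, take $\G\in\mathfrak G$ with $a:=|\A(\G)|\ge1$. If $a\ge r_\star$, then $\Delta(\G)\ge a\Gamma^-(r_\star)>a\tau$. Otherwise $a\le q_{\min}$, so for any $(k,j)\in\A(\G)$ the graph $\G$ is feasible in the definition of $\delta_{kj}(q_{\min})$. The upper bound on $\lambda_k$ and the inequality $C\omega_k\lambda_k\ge\max_l\omega_l\lambda_l$ now give
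\[
\Delta(\G)\ge\delta_{k,\min}\ge2q_{\min}(d+1/2)\,C\omega_k\lambda_k\ge2q_{\min}\tau>a\tau .
\]
Since $\mathfrak G$ is finite, $\Gamma^-(1)>\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{proof:margin}

We need one lemma, whose proof follows that of the theorem.

\begin{lemma}\label{lem:chi}
Let Assumption~\ref{ass:gauss} hold, and let $\eta_k\le1/4$ for all $k$. With probability greater than $1-p^{-(d+1)}$,
\[
|\widehat\ell_{kj}(T)-\ell_{kj}(T)|<4\eta_k\,\ell_{kj}(T)
\]
for all $k\in[K]$, $j\in S_k$ and $T\subseteq S_k\setminus\{j\}$ with $|T|\le d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Work on the event of Lemma~\ref{lem:chi}. Since $\ell_{kj}(T)\le v_k$, each error $|\widehat\ell_{kj}(T)-\ell_{kj}(T)|$ is less than $\lambda_k/4$.

Let $\G\in\mathfrak G\setminus\EC(\G^\star)$. For a pair $(k,j)$, write $T=T_{kj}(\G)$ and $T^\star=T^\star_{kj}$. Pairs with $T=T^\star$ contribute nothing to $F(\G)-F(\G^\star)$ or to $\Delta(\G)$. At least one pair has $T\ne T^\star$, and by \eqref{eq:F} each such pair contributes to $F(\G)-F(\G^\star)$ strictly more than
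\[
\omega_k\big[\ell_{kj}(T)-\ell_{kj}(T^\star)\big]+\omega_k\lambda_k\big(|T|-|T^\star|-1/2\big).
\]
The second term is at least $-\tau$, because $|T^\star|\le d$. If $(k,j)\notin\A(\G)$ it is positive, because then $T\supsetneq T^\star$. Summing over the pairs gives
\[
F(\G)-F(\G^\star)>\Delta(\G)-\tau|\A(\G)|\ge0,
\]
where the last step is \eqref{eq:margin} if $\A(\G)\neq\emptyset$ and \eqref{eq:nonneg} otherwise. As $\G^\star\in\mathfrak G$, the graph $\G$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Fix $(k,j,T)$, and write $n,\eta,\X,\ell,\widehat\ell$ for $n_k,\eta_k,\X^{(k)},\ell_{kj}(T),\widehat\ell_{kj}(T)$. Whether or not $T$ contains the true neighbors of $j$, joint Gaussianity gives $\X_j=\X_Tb+e$ for a fixed vector $b$, with $e\sim\mathcal N(0,\ell I_n)$ independent of $\X_T$. Thus $n\widehat\ell$ is the squared norm of the projection of $e$ onto the orthogonal complement of the columns of $\X_T$. Since $\eta\le1/4$ implies $n>d+1$, this complement has dimension $m:=n-|T|$ almost surely. Conditioning on $\X_T$ shows that
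\[
Z:=n\widehat\ell/\ell\sim\chi^2_m .
\]
For $|s|\le1/4$, the power series of the logarithm gives $-\frac12\log(1-2s)\le s+s^2/(1-2|s|)\le s+2s^2$. Hence
\[
\mathbb E\,e^{s(Z-n)}=e^{-sn}(1-2s)^{-m/2}\le e^{-s|T|+2ms^2}\le e^{d/4+2ns^2}.
\]
Markov's inequality with $s=\eta$ and with $s=-\eta$ yields
\begin{equation}\label{eq:tail}
\mathbb P\big(|\widehat\ell-\ell|\ge4\eta\ell\big)=\mathbb P\big(|Z-n|\ge4n\eta\big)\le2e^{d/4-2n\eta^2}=2e^{d/4}(2Kp)^{-2(d+1)}.
\end{equation}
There are at most $Kp$ pairs $(k,j)$. For each of them there are at most $p^d$ sets $T$, as one sees by listing $T$ and padding the list to length $d$ with copies of $j$. Since $e^{1/4}<4$, the total failure probability is at most
\[
Kp^{d+1}\cdot2e^{d/4}(2Kp)^{-2(d+1)}\le\tfrac12\,p^{-(d+1)}.\qedhere
\]
\end{proof}

\begin{remark}[Centered data]\label{rem:center}
If $\widehat\Sigma_k$ is computed from centered data, the residual has $n-1-|T|$ degrees of freedom. With divisor $n$, the term $d/4$ in \eqref{eq:tail} becomes $(d+1)/4$. With divisor $n-1$, the term $2n\eta^2$ becomes $2(n-1)\eta^2$. In either case the bound grows by a factor of at most $e^{1/4}<2$, so Lemma~\ref{lem:chi} and both theorems hold as stated.
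\end{remark}

\begin{thebibliography}{9}

\bibitem[Anderson(2003)]{Anderson}
Anderson, T.~W. (2003), \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edn, Wiley.

\bibitem[Kelner et~al.(2020)]{KKMM}
Kelner, J., Koehler, F., Meka, R. \& Moitra, A. (2020), `Learning some popular Gaussian graphical models without condition number bounds', \emph{Advances in Neural Information Processing Systems} \textbf{33}. arXiv:1905.01282.

\bibitem[Keret et~al.(2026)]{KTS}
Keret, N., Taeb, A. \& Shojaie, A. (2026), `Integrating multi-source local information for global undirected graph reconstruction via integer programming', arXiv:2610.38729.

\bibitem[Lauritzen(1996)]{Lauritzen}
Lauritzen, S.~L. (1996), \emph{Graphical Models}, Oxford University Press.

\bibitem[Loh \& B\"uhlmann(2014)]{LB}
Loh, P.-L. \& B\"uhlmann, P. (2014), `High-dimensional learning of linear causal networks via inverse covariance estimation', \emph{Journal of Machine Learning Research} \textbf{15}, 3065--3105. Numbering as in arXiv:1311.3492.

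\bibitem[Meinshausen \& B\"uhlmann(2006)]{MB}
Meinshausen, N. \& B\"uhlmann, P. (2006), `High-dimensional graphs and variable selection with the lasso', \emph{Annals of Statistics} \textbf{34}(3), 1436--1462.

\bibitem[Misra et~al.(2020)]{MVL}
Misra, S., Vuffray, M. \& Lokhov, A.~Y. (2020), `Information theoretic optimal learning of Gaussian graphical models', \emph{Proceedings of the 33rd Conference on Learning Theory}. Numbering as in arXiv:1703.04886.

\end{thebibliography}

\end{document}
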